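# The Price of Convexity in Min-Sum Clustering: A Sharp Threshold at 2p − 1 Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The *total within group distance* (TWGD), or min-sum criterion, adds the Euclidean distances between all pairs of points that share a group. Optimal groups may have overlapping convex hulls. We ask how many groups with disjoint hulls are needed to compete with the best unrestricted partition of $n$ points of $\mathbb R^m$ into $p\ge2$ groups.

The threshold is $2p-1$ in every dimension. With $2p-2$ groups, the loss can grow linearly in $n$. With $2p-1$ groups, it is at most a factor $57p^3$. With $(2+\varepsilon)p$ groups and fixed $\varepsilon>0$, it is constant in fixed dimension and polylogarithmic in $p$ in any dimension. With $O(p\min\{m,\log p\}^2)$ groups, nothing is lost. For integer weights, a randomised algorithm attains the last two guarantees. Apart from sorting and a computation on a small summary, its running time is linear in $n$.

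KEYWORDS: clustering, min-sum, disjoint convex hulls, binary space partitions, bicriteria approximation.

## 1 Introduction

A distance-based clustering criterion may measure a group through a representative, as $k$-means does, or through all the pairs in the group. Representatives divide space into convex regions, which are easy to draw and to extend to new data. Pairwise criteria respond to density, and may place one group inside another.

Estivill-Castro [9] proposed keeping the pairwise criterion while requiring disjoint convex hulls. He observed that this changes the optimum, showed that the restricted planar problem is NP-hard, and gave a local search heuristic without a quality guarantee. This paper addresses the question behind that proposal: how much does the restriction cost?

**Definition 1.1** *Let $X\subset\mathbb R^m$ consist of $n$ points with weights $w_x>0$. The cost of a group $Y\subseteq X$ is*
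$$T(Y)=\sum_{\{x,y\}\subseteq Y}w_xw_y|x-y|,$$
*and the TWGD of a partition is the sum of the costs of its groups. A partition is* CH-DISJOINT *if its groups have pairwise disjoint convex hulls. Let $\mathrm{OPT}_p$ be the least TWGD with at most $p$ groups, and $\mathrm{CONV}_q$ the least TWGD of a* CH-DISJOINT *partition with at most $q$ groups.*

We call $\mathrm{CONV}_q/\mathrm{OPT}_p$ the *price of convexity*. Put $\mu=\min\{m,\log_2 2p\}$. Our results are the following.

1. For fixed $p\ge2$, unit weights and $p\le q\le 2p-2$, the worst-case price is $\Theta(n)$. At $q=2p-1$ it is at most $57p^3$, whatever the dimension, the weights and the number of points.
2. For $0<\varepsilon\le1$ and $q=\lfloor(2+\varepsilon)p\rfloor$, the price is $O(\mu^5/\varepsilon^3)$. In the plane this depends on $\varepsilon$ alone. By item 1, the factor 2 cannot be lowered.
3. Some CH-DISJOINT partition with $O(\mu^2p)$ groups costs no more than $\mathrm{OPT}_p$.
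4. For integer weights, the partitions of items 2 and 3 can be found with probability at least $1/2$, with $\varepsilon^{-5}$ in place of $\varepsilon^{-3}$. The work on the full data set is $O(n(mq+\log n))$ arithmetic operations.

Since $\mathrm{OPT}_p\le\mathrm{CONV}_p$, item 4 is also a bicriteria approximation for the problem of [9]. All our upper bounds with extra groups use only recursive hyperplane cuts.

Section 2 reviews earlier work and translates TWGD into a problem about representatives. Section 3 proves item 1, and Section 4 proves items 2 and 3. Section 5 gives the algorithm, and Section 6 lists what remains open.

**Notation:** $|\cdot|$ is the Euclidean norm and $w(Y)$ is the total weight of $Y$. We write $A\lesssim B$ when $A\le CB$ for an absolute constant $C$. We assume $n>p$, so that $\mathrm{OPT}_p>0$.

## 2 The convex restriction and representatives

On the line, Boros and Hammer [5] showed that an optimal partition can be taken to be nested. A nested partition into $p$ groups has at most $2p-1$ runs of consecutive points, so $\mathrm{CONV}_{2p-1}\le\mathrm{OPT}_p$ when $m=1$. Refining an optimal partition does not work in this way in higher dimensions, because a ring around a disc may need many convex pieces. We know of no earlier analysis of the price of convexity for $m\ge2$.

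For unrestricted min-sum clustering there are an $O(\log n)$-approximation [4], a constant-factor bicriteria approximation [3], and quasi-polynomial approximation schemes in doubling metrics [14]. These do not enforce disjoint hulls. Geometric summaries were developed by Czumaj and Sohler [6] and by Dallal and Krauthgamer [7]. Their sizes involve $\log n$, and [7] shows that this is unavoidable for movement-based coresets, even on the line. Our numbers of groups do not depend on $n$. Our question resembles the price of explainability, with or without extra leaves [8, 10]. That work concerns axis-parallel cuts and criteria whose optimal groups are already convex.

It is well known that a group's cost is within a factor 2 of its weight times its total distance to a medoid [3, 11]. We use this fact in a form that is additive over points. A *representative* is a pair $z=(c,r)$, with *centre* $c\in\mathbb R^m$ and *scale* $r>0$. It charges a point $x$ the amount
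$$f_z(x)=\sqrt r+\frac{|x-c|}{\sqrt r}\ \ge\ \max\{\sqrt r,\ 2\sqrt{|x-c|}\}.\tag{1}$$
For a set $Z$ of representatives, put $f_Z=\min_{z\in Z}f_z$ and $L(Z)=\sum_{x\in X} w_xf_Z(x)$.

**Lemma 2.1** *(a) For every group $Y$ and representative $z$, we have $T(Y)\le\frac14\big(\sum_{x\in Y}w_xf_z(x)\big)^2$.*

*(b) There is a set $Z^*$ of at most $p$ representatives, with centres in $X$, such that $L(Z^*)\le3\sqrt{p\,\mathrm{OPT}_p}$.*

**Proof:** Put $W=w(Y)$ and $M(c)=\sum_{x\in Y}w_x|x-c|$. The triangle inequality gives $T(Y)\le WM(c)$. Moreover,
$$\sum_{x\in Y}w_xf_z(x)=W\sqrt r+M(c)/\sqrt r\ge2\sqrt{WM(c)},$$
with equality at $r=M(c)/W$. This proves (a).

Since $\sum_{y\in Y}w_yM(y)=2T(Y)$, some $c\in Y$ has $WM(c)\le2T(Y)$. So a group with at least two points has a representative of total charge at most $\sqrt{8T(Y)}$. The charge of a singleton can be made arbitrarily small. Sum over an optimal partition, and use Cauchy–Schwarz and $\sqrt8<3$. □

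A *cut partition* is obtained from $\mathbb R^m$ by repeatedly splitting one cell with a closed half-space and its open complement. Its cells are disjoint and convex, so it induces a CH-DISJOINT partition of $X$.

A cut partition is *labelled* if each cell carries a representative. The *charge* of $x$ is then $f_z(x)$, where $z$ labels the cell of $x$. The *load* is the weighted sum of the charges over $X$.

**Lemma 2.2** *Let $h\ge1$ be an integer. A labelled cut partition of load $L$ can be refined, using at most $2(h-1)$ more cells, to a cut partition with TWGD at most $L^2/(4h)$.*

**Proof:** Choose a linear function that is injective on $X$. List the points cell by cell, sorted by this function within each cell. Lay out their weighted charges as consecutive half-open intervals filling $[0,L)$. Mark each point whose interval contains one of $L/h,\dots,(h-1)L/h$, and isolate it in its cell by at most two parallel cuts.

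Marked points form singletons and cost nothing. Every other group has a single label and a load $L_i\le L/h$. By Lemma 2.1(a), the TWGD is at most $\sum_iL_i^2/4\le L^2/(4h)$. □

It therefore suffices to find a random labelled partition with few cells in which each point's expected charge is comparable to $f_Z(x)$.

## 3 The price of convexity becomes bounded at 2p − 1 groups

A dense clump inside a sparse group is served by two unrestricted groups. It can also be served by three convex ones: a thin slab through the clump and the two sides of the slab. The slab is unbounded and catches some distant points. However, if its direction is random, the probability of catching a point decreases at the same rate as the charge increases. This cancellation is what makes the threshold independent of the dimension.

**Theorem 3.1** *Let $p\ge2$.*

*(a) Every weighted set in every dimension satisfies $\mathrm{CONV}_{2p-1}\le57p^3\,\mathrm{OPT}_p$.*

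*(b) For $n\ge2p-1$, there are $n$ collinear points of unit weight with*
$$\mathrm{CONV}_{2p-2}\ge\frac2{p^3}\left\lfloor\frac{n-p}{p-1}\right\rfloor\mathrm{OPT}_p.$$

*(c) Every set with unit weights satisfies $\mathrm{CONV}_p\le n\,\mathrm{OPT}_p$.*

We first analyse random slabs. For a nonzero vector $g$ and $z=(c,r)$, define the *projected charge*
$$f_z^g(x)=\sqrt r+|g\cdot(x-c)|/\sqrt r.$$

**Lemma 3.2** *Let $Y$ be a nonempty finite set of representatives.*

*(a) For each $g$, space can be cut into at most $2|Y|-1$ slabs orthogonal to $g$, each labelled by a member of $Y$ of least projected charge throughout that slab.*

*(b) Let $g$ be a standard Gaussian vector. For a fixed point $x$, unit vector $u$ and number $t>0$,*
$$\mathbb E\max\big\{f_z(x):z\in Y,\ f_z^g(x)\le t\max(1,|g\cdot u|)\big\}\le5|Y|\,t,$$
*where the maximum of the empty set is $0$.*

*(c) For standard Gaussian $g$, the expected charge of $x$ in the partition of (a) is at most $5|Y|f_Y(x)$.*

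**Proof:** (a) As a function of $g\cdot x$, each projected charge is V-shaped with slopes $\pm1/\sqrt r$. Insert these functions in order of non-increasing scale. Each new function is at least as steep as the current lower envelope. Their difference is thus non-increasing to the left of the new apex and non-decreasing to its right. So the new function is strictly lower on an interval, possibly empty, and inserting it adds at most two pieces.

(b) Put $M=\max(1,|g\cdot u|)$, so that $\mathbb EM\le2$. For $z=(c,r)$, let $\alpha_z=|x-c|/(t\sqrt r)$, and write $g\cdot(x-c)=\gamma_z|x-c|$ with $\gamma_z$ standard normal. If $f_z^g(x)\le tM$, then $\sqrt r\le tM$ and $\alpha_z|\gamma_z|\le M$. Since $f_z(x)=\sqrt r+t\alpha_z$, the expectation is at most
$$2t+t\sum_{z\in Y}\alpha_z\Pr[\alpha_z|\gamma_z|\le M].$$

We show that each summand is at most 3. This is clear if $\alpha_z\le2$. Otherwise, resolve $u$ along $x-c$ and orthogonally to it. This gives $|g\cdot u|\le|\gamma_z|+|\gamma'|$, with $\gamma'$ standard normal and independent of $\gamma_z$. The event therefore requires $|\gamma_z|\le1/\alpha_z$ or $|\gamma_z|\le|\gamma'|/(\alpha_z-1)$. As $\Pr[|\gamma_z|\le v]\le0.8v$ and $\mathbb E|\gamma'|\le0.8$, its probability is at most
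$$\frac{0.8}{\alpha_z}+\frac{0.64}{\alpha_z-1}\le\frac3{\alpha_z}.$$
The total is at most $(2+3|Y|)t\le5|Y|t$.

(c) If $z=(c,r)$ and $u$ is a unit vector parallel to $x-c$, then
$$f_z^g(x)\le f_z(x)\max(1,|g\cdot u|).\tag{2}$$
Choose $z$ attaining $f_Y(x)$ and apply (b) with $t=f_z(x)$. □

**Proof of Theorem 3.1:** (a) Apply Lemma 3.2 to $Z^*$. Some outcome has at most $2p-1$ cells and load at most $15p\sqrt{p\,\mathrm{OPT}_p}$. Now use Lemma 2.2 with $h=1$.

(b) Place single points at $1,\dots,p$. Distribute the other points into $p-1$ clumps, one near each midpoint, each with at least $N=\lfloor(n-p)/(p-1)\rfloor$ points. The single points together cost $(p^3-p)/6$. So $\mathrm{OPT}_p\le p^3/6$ when the clumps are sufficiently tight.

CH-DISJOINT groups on a line are runs of consecutive points. If every clump contained a whole group, those groups would separate the $p$ single points, giving at least $2p-1$ groups. With at most $2p-2$ groups, some clump therefore contains no whole group. Each of its points shares a group with a single point at distance at least $1/3$. The cost is at least $N/3$.

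(c) By the proof of Lemma 2.1, each optimal group $Y$ contains a point $c$ with $M(c)\le2T(Y)/|Y|$. Hence $M(c)\le T(Y)$, also for singletons. Assign every data point to the nearest of these centres, breaking ties by index. The regions are convex, and the total distance to the centres is at most $\mathrm{OPT}_p$. Each new group has weight at most $n$, so $T\le WM$ gives the claim. □

## 4 In fixed dimension, (2 + ε)p groups have constant price

We now replace the factor $p^3$, at the expense of a few more groups.

**Theorem 4.1** *There is an absolute constant $C$ such that every weighted set in $\mathbb R^m$ has cut partitions with the following properties.*

*(a) For $0<\varepsilon\le1$: at most $(2+\varepsilon)p$ cells, and TWGD at most $C\mu^5\varepsilon^{-3}\,\mathrm{OPT}_p$.*

*(b) For $q\ge C\mu^2p$: at most $q$ cells, and TWGD at most $(C\mu^2p/q)\,\mathrm{OPT}_p\le\mathrm{OPT}_p$.*

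The plan is to apply Lemma 3.2 to many short lists. To keep the leading constant 2, each original representative must enter at most one list.

**Proposition 4.2** *Let $Z$ be a nonempty set of at most $p$ representatives in $\mathbb R^m$, and let $k\ge1$ be an integer. There is a random labelled cut partition that always has at most $2p+O(\mu^{3/2}p/k)$ cells, and in which every point $x$ has expected charge $O(k\mu)f_Z(x)$.*

**Proof:** We first prove this with $m$ in place of $\mu$, using only labels whose centres are centres of $Z$. If $|Z|\le k$, Lemma 3.2 suffices. Otherwise we use a recursion that alternates shrinking and splitting, in the spirit of [2], with randomly shifted grids as in [1].

*The construction.* A call receives a cell $Q$ and a set $S\subseteq Z$ of more than $k$ representatives with centres in $Q$. Except at the root, it also inherits a representative $e_0$. The root has $Q=\mathbb R^m$ and $S=Z$, and there $e_0$ is omitted from all lists.

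1. Choose a centre $a$ of a member of $S$, and a number $R$, so that all but at most $k$ members $(c,r)$ satisfy $|c-a|\le R$ and $r\le R$. Take $R$ as small as possible over all such choices; it is positive because $|S|>k$. The members satisfying both conditions form the *core*, and the others are *outliers*. Call $e=(a,R)$ the *hub*.

2. Draw a standard Gaussian $g$ conditioned on $|g|\le2\sqrt m$. Put $\tau=6\sqrt m\,R$, draw $\omega$ uniformly from $[\tau,2\tau]$, and let
$$\Sigma=\{x:|g\cdot(x-a)|\le\omega\}.$$
This slab contains the ball of radius $3R$ about $a$. A member of $S$ is *inner* if $c\in\Sigma$ and $r\le R/2$.

3. The *outer list* consists of $e$, $e_0$ and the outliers that are not inner. Partition $Q\setminus\Sigma$ by Lemma 3.2(a), using this list and the same vector $g$. Core members that are not inner are discarded.

4. Draw a uniformly shifted grid of half-open cubes of side $R/(2\sqrt m)$. At most $H=9m^{3/2}$ of its hyperplanes pass within distance $2R$ of $a$. Start with the single piece $Q\cap\Sigma$. A piece *holds* the inner members whose centres it contains, and is *big* if it holds more than $k$. Take these hyperplanes in turn, and cut every currently big piece with each.

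5. Partition each final piece that is not big by Lemma 3.2, with a fresh Gaussian vector. Its list consists of $e$, $e_0$ and the members it holds. Recurse on each final big piece with the members it holds, passing on $e$ as the inherited representative.

The cuts of steps 2 and 3 are parallel, so the result is a cut partition. Every list has at most $K=k+2$ members.

A final big piece holds a core member and has been cut by all the chosen hyperplanes. It therefore lies in the grid cube of that member's centre. Consequently:

> (∗) A piece passed to a child call has diameter at most $R/2$, lies within $3R/2$ of $a$, and holds only members of scale at most $R/2$.

In particular, the child's value of $R$ is at most half its parent's. The minimality of $R$ also shows that the child receives fewer than $|S|-k$ members.

*The number of cells.* A call on $S$ generates at most $2|S|/k-1$ calls, including itself. This follows by induction. With no child, use $|S|>k$. With one child, use that it loses at least $k$ members. With several children, use that their sets are disjoint. So there are at most $2p/k$ calls.

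Say that a big piece is *terminal* if it is cut into two pieces, neither of which is big. Over the whole recursion, terminal pieces hold disjoint sets, so there are at most $p/k$ of them. At any moment in step 4, each big piece contains a piece that will be terminal or passed to a child. Hence there are at most $3Hp/k$ grid cuts in total.

The number of lists is at most the number of grid cuts plus twice the number of calls, and so at most $7Hp/k$. A list with $j$ original members gives at most $2(j+2)$ cells. This includes the outer list, since removing $\Sigma$ adds at most one piece. Each original member enters at most one list, so there are at most $2p+28Hp/k$ cells.

*Three estimates.* Fix a point $x$ and a call with $x\in Q$, and condition on everything before the call. The conditioning event in step 2 has probability at least $3/4$. It thus increases expectations of non-negative quantities by at most $4/3$. The outer list depends on $g$ and $\omega$, but lies in the fixed set $Y$ consisting of $e$, $e_0$ and all outliers. For the outer list, we always apply Lemma 3.2(b) to this $Y$.

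First, suppose that the call inherits $e_0=(a_0,R_0)$. By (∗), $f_{e_0}(x)\le3\sqrt{R_0}$. Every list of the call contains $e_0$. By Lemma 3.2 and (2), the outcomes in which $x$ is labelled during this call contribute $O(K\sqrt{R_0})$ to its expected charge. Inherited scales at least halve in later calls. Summing over these calls, the whole expected charge is $O(K\sqrt{R_0})$.

Now take any call, including the root, and condition also on $g$, $\omega$ and the grid. Apply the bound just proved if $x$ enters a child, and Lemma 3.2(c) otherwise. Since $f_e(x)\ge\sqrt R$, we obtain
$$x\in\Sigma\quad\Longrightarrow\quad\mathbb E[\text{charge of }x\mid g,\omega,\text{grid}]\lesssim Kf_e(x).\tag{3}$$

Second, $x\in\Sigma$ implies the event $E=\{|g\cdot(x-a)|\le2\tau\}$, which depends only on $g$. The bound on the normal density gives
$$f_e(x)\Pr[E]\le\sqrt R+\frac43\cdot\frac{0.8\cdot2\tau}{\sqrt R}\le14\sqrt{mR}.\tag{4}$$

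Third, let $c$ be a point at distance $s$ from $x$, and fix $g$. The probability that exactly one of $x,c$ lies in $\Sigma$ is at most $|g|s/\tau$. The probability that the grid separates them is at most $\|x-c\|_1$ divided by the side of a cube. Thus
$$\Pr[\Sigma\text{ separates }x,c\mid g]\le\frac sR,\qquad\Pr[\text{the grid separates }x,c\mid g]\le\frac{2ms}R.\tag{5}$$

*The expected charge.* Let $z=(c,r)$ attain $\varphi=f_Z(x)$, and put $s=|x-c|$. By (1), each of $\sqrt r$, $\sqrt s$ and $s/\sqrt r$ is at most $\varphi$.

The calls with $x\in Q$ and $z\in S$ form a chain from the root. We attribute the charge of $x$ to the last call in this chain. A call in the chain is *early* if $r\le R/2$, $s\le R$ and $|c-a|\le2R$. This is decided before the call makes its random choices. By (∗), a call that is not early is the last.

The chain may end with $x$ and $z$ together in a final piece that is not big. Then $z$ is in that piece's list. All such outcomes together contribute at most $5K\varphi$, and we exclude them from now on.

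In an early call, both $x$ and $c$ lie within $3R$ of $a$. So $z$ is inner, $x\in\Sigma$, and $f_e(x)\le4\sqrt R$. The chain can end here only if the grid separates $x$ from $c$. By (3) and (5), the call contributes
$$\lesssim K\min\{\sqrt R,\ 2ms/\sqrt R\}.$$
As $R$ at least halves along the chain, these bounds decay geometrically on both sides of $R=2ms$. On every chain, their sum is $O(K\sqrt{ms})=O(K\sqrt m\,\varphi)$.

At most one call is not early. Its outcomes fall into four cases.

- **$x\in\Sigma$ and $r>R/2$.** By (3) and (4), the contribution is $\lesssim K\sqrt{mR}\lesssim K\sqrt m\,\varphi$.

- **$x\in\Sigma$ and $r\le R/2$.** Then $\Sigma$ or the grid separates $x$ from $c$. By (3), (4) and (5), the contribution is
$$\lesssim K\sqrt{mR}\,\min\{1,3ms/R\}\le K\sqrt{mR}\sqrt{3ms/R}\lesssim Km\varphi.$$

- **$x\notin\Sigma$ and $z$ is in the outer list.** The label of $x$ has projected charge at most $f_z^g(x)$. By (2) and Lemma 3.2(b), the contribution is $\lesssim K\varphi$.

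- **$x\notin\Sigma$ and $z$ is not in the outer list.** Then $z$ is inner or in the core, so $c\in\Sigma$ and $r\le R$. Given $g$, this case has probability at most $\min\{1,s/R\}$. The label of $x$ has projected charge at most
$$f_e^g(x)\le\sqrt R+\frac{2\tau+|g|s}{\sqrt R}\le t,\qquad t:=\frac{13\sqrt m\,(R+s)}{\sqrt R}.$$
Its true charge is therefore bounded by the maximum in Lemma 3.2(b), which depends only on $g$. The contribution is
$$\lesssim Kt\min\{1,s/R\}\lesssim K\sqrt m\,s/\sqrt R\le K\sqrt m\,\varphi.$$

Altogether, the expected charge is $O(km)\varphi$.

*Reducing the dimension.* Put $j=\lceil\log_22p\rceil$ and $m'=4j$. If $m\le m'$, we are done. Otherwise we use a Johnson–Lindenstrauss map [12]: let $G$ be an $m'\times m$ matrix of independent $N(0,1/m')$ entries. Almost surely, it is onto and is injective on the centres.

Run the construction on the representatives $(Gc,r)$ and pull the cells back under $G$. Half-spaces pull back to half-spaces. Replace each label $(Gc,\rho)$ by $(c,\rho)$.

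For fixed $v\ne0$, the ratio $\eta=|Gv|^2/|v|^2$ is distributed as $\chi^2_{m'}/m'$. Hence
$$\mathbb E\eta^j=\prod_{i=0}^{j-1}\frac{m'+2i}{m'}\le2^j,\qquad\mathbb E\eta^{-j}=\prod_{i=1}^{j}\frac{m'}{m'-2i}\le2^j.$$
Let $\theta$ be the largest of $1$ and the values $\eta^{\pm1}$ for $v=x-c$, over all centres $c\ne x$. Then $\mathbb E\theta\le(2p\,2^j)^{1/j}\le4$.

The map changes the charge of $x$ to any label by a factor of at most $\sqrt\theta$, in either direction. Given $G$, the expected charge is therefore $O(km')\,\theta f_Z(x)$. Averaging over $G$ completes the proof. □

**Proof of Theorem 4.1:** Apply Proposition 4.2 to $Z^*$. Some outcome has load $L$ with $L^2\lesssim k^2\mu^2p\,\mathrm{OPT}_p$.

For (a), choose $k=O(\mu^{3/2}/\varepsilon)$ so that there are at most $2p+\varepsilon p/2$ cells. Lemma 2.2 with $h=\lceil\varepsilon p/4\rceil$ adds at most $\varepsilon p/2$ cells. The TWGD is at most $L^2/(\varepsilon p)\lesssim\mu^5\varepsilon^{-3}\mathrm{OPT}_p$.

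For (b), take $k=1$. For $C$ large enough, there are at most $q/2$ cells. Lemma 2.2 with $h=\lceil q/4\rceil$ adds at most $q/2$ cells and gives TWGD at most $L^2/q$. □

## 5 An algorithm for large data sets

The constructions so far start from an optimal partition. We now compute suitable representatives directly. Real arithmetic, rounding, square roots, and uniform and Gaussian samples are counted at unit cost.

**Theorem 5.1** *Suppose that the weights are positive integers. There are an absolute constant $C$ and a randomised algorithm that returns a* CH-DISJOINT *partition into at most $q$ groups. With probability at least $1/2$, its TWGD is at most*

*(a) $C\mu^5\varepsilon^{-5}\,\mathrm{OPT}_p$, if $q=\lfloor(2+\varepsilon)p\rfloor$ and $0<\varepsilon\le1$;*

*(b) $(C\mu^2p/q)\,\mathrm{OPT}_p$, if $q\ge C\mu^2p$.*

*It uses $O(n(mq+\log n))+\mathrm{poly}(m,q,\log w(X))$ operations.*

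**Proof:** If $n\le2p$, return singletons. Otherwise, given $0<\delta\le1$, we find a set $Z$ with
$$|Z|\le(1+\delta)p,\qquad\mathbb EL(Z)\lesssim L(Z^*)/\delta.\tag{6}$$

*Sampling.* Choose a set $A$ of $2p$ data points one at a time. The first is drawn in proportion to weight. Each later one is drawn in proportion to weight times distance from those already chosen. Wei [16] proves that, in any metric space, the expected total distance to $A$ is at most an absolute constant times the optimal $p$-median cost. Here weights are read as multiplicities.

We use the metric $\sqrt{|x-y|}$. Let $a(x)$ be the point of $A$ nearest to $x$, and put $s_x=|x-a(x)|$ and $\sigma=\sum_xw_x\sqrt{s_x}>0$. By (1), $\mathbb E\sigma\lesssim L(Z^*)$. This stage takes $O(mnp)$ operations.

*A summary.* As in the ring constructions of [6, 7], we classify points by nearest centre and distance. Put $s_0=(\sigma/w(X))^2$. Let $t_x$ be the least of $s_0,2s_0,4s_0,\dots$ that is at least $s_x$. Points with the same pair $(a(x),t_x)$ form a *bucket* $i$, with data $(a_i,t_i)$ and total weight $w_i$. Since $s_x\le\sigma^2$, there are $O(p\log w(X))$ buckets. For $z=(c,r)$, define
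$$F_z(i)=\sqrt r+\frac{|a_i-c|+t_i}{\sqrt r}.$$
This is at least $f_z(x)$ for every $x$ in bucket $i$.

For $z=(c,r)\in Z^*$, let $a\in A$ be nearest to $c$, at distance $d$. Put $r'=\max\{r,d,s_0\}$ and $z'=(a,r')$. For $x$ in bucket $i$, we have $|d-s_x|\le|x-c|$ and $t_i\le2s_x+s_0$. Hence $|a_i-a|+t_i\le4|x-c|+5r'$, and
$$F_{z'}(i)\le6\sqrt{r'}+4|x-c|/\sqrt r\lesssim f_z(x)+\sqrt{s_x}+\sqrt{s_0}.$$
So at most $p$ representatives centred in $A$ serve the buckets at total cost $O(L(Z^*)+\sigma)$.

For a centre $a$ and the buckets it serves, the best scale is the weighted mean of the numbers $|a_i-a|+t_i$. This mean is within a factor $w(X)$ of the largest of them. At the loss of a factor $\sqrt2$, we may therefore use only the *candidates*
$$\big(a,\ 2^{-l}(|a_i-a|+t_i)\big),\qquad a\in A,\quad i\text{ a bucket},\quad0\le l\le\lceil\log_2w(X)\rceil.$$

*Filtering.* Solve the standard $p$-median linear programme on buckets and candidates, with assignment costs $w_iF_z(i)$. Its constraint matrix has entries $0,\pm1$, so it is solvable in strongly polynomial time [15]. Let $\varphi_i$ be the fractional cost per unit weight of bucket $i$. Then $\sum_iw_i\varphi_i\lesssim L(Z^*)+\sigma$.

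We adapt the filtering of Lin and Vitter [13]. Put $\psi_i=(1+1/\delta)\varphi_i$, and let $N_i$ be the set of candidates with $F_z(i)\le\psi_i$. By Markov's inequality, $N_i$ has total fractional opening at least $1/(1+\delta)$.

Scan the buckets in order of increasing $\psi_i$. Select $i$ if $N_i$ is disjoint from the sets of the buckets already selected. At most $(1+\delta)p$ buckets are selected. For each of them, put $(a_i,\psi_i^2)$ into $Z$.

Every bucket $j$ shares a candidate $(c,r)$ with some selected bucket $i$ having $\psi_i\le\psi_j$, possibly $i=j$. Since $\sqrt r\le\psi_i$,
$$|a_i-a_j|+t_j\le(\psi_i+\psi_j)\sqrt r\le2\psi_i\psi_j.$$
Thus $(a_i,\psi_i^2)$ charges each point of bucket $j$ at most $3\psi_j$. This proves (6).

*Partitioning.* Apply Proposition 4.2 to $Z$. The expected load is $O(k\mu/\delta)\sqrt{p\,\mathrm{OPT}_p}$, and with probability at least $1/2$ the load is at most twice its expectation. Then apply Lemma 2.2.

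For (a), take $\delta=\varepsilon/4$ and $h=\lceil\varepsilon p/8\rceil$. Choose $k=O(\mu^{3/2}/\varepsilon)$ so that the proposition gives at most $2|Z|+\varepsilon p/4$ cells. For (b), take $\delta=k=1$ and $h=\lceil q/4\rceil$. The stated bounds follow as in Theorem 4.1.

The partition of Proposition 4.2 is built from $Z$ alone, in $\mathrm{poly}(m,q)$ operations. Locating a data point takes at most $q$ hyperplane tests. Lemma 2.2 needs one sort along a random direction. □

## 6 Final Remarks

Requiring convex groups can be very expensive for TWGD, but the expense is controlled once the number of groups is roughly doubled. For planar data, $(2+\varepsilon)p$ convex regions come within a factor of the unrestricted optimum that depends only on $\varepsilon$, and $O(p)$ regions match it. We have not optimised the constants or the exponents of $\mu$ and $\varepsilon$. Our results use extra groups, and do not give the approximation scheme with exactly $p$ groups suggested in [9].

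Two questions remain.

1. In the plane, is the price at exactly $2p-1$ groups bounded independently of $p$?
2. Do $O(p)$ convex groups match $\mathrm{OPT}_p$ with a constant independent of the dimension?
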